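\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\Xb}{\overline{X}}
\newcommand{\MB}{\mathscr{M}_{\mathrm{B}}}
\newcommand{\MG}{\mathscr{M}_{\mathrm{G}}}
\newcommand{\MP}{\mathscr{M}_{\mathrm{P}}}

\begin{document}

\title{\bf A Short Derivation of Sequential Estimation Methods\\ Based on the Inclusion Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give one short proof that the six analytic stopping rules of Chen (2012) for bounded, geometric and Poisson means terminate
and attain their prescribed accuracy and confidence. The key step is to write the stopping statistic as an integral whose denominator is
quadratic in the reciprocal of the estimation error. All the required monotonicity and endpoint inequalities then follow from one factorization.
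The proof uses two lemmas in place of forty, with the rules and constants unchanged.
\end{abstract}

\section{Introduction}

The number of observations needed to estimate a mean to a given accuracy typically depends on that mean. Sequential procedures therefore let
the data decide when to stop, and one must then show that the confidence level survives this decision. Chen \cite{Chen} does so by means of his
\emph{inclusion principle} (see also \cite{Framework,ChenChen}): sampling ends once the interval to be reported contains the current member of a
confidence sequence. The principle rests on the following observation, which is Theorem 1 of \cite{Chen}.

\begin{theorem}\label{inclusion}
Let $\tau$ be an almost surely finite stopping time with countable support $T$. For $\ell\in T$, let $\mathcal A_\ell$ and $\mathcal B_\ell$ be
adapted random intervals such that $\mathcal A_\ell\subseteq\mathcal B_\ell$ on $\{\tau=\ell\}$. Then, for every real $\theta$,
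\[
\Pr\{\theta\in\mathcal B_\tau\}\ge\Pr\{\theta\in\mathcal A_\ell\text{ for all }\ell\in T\}\ge 1-\sum_{\ell\in T}\Pr\{\theta\notin\mathcal A_\ell\}.
\]
\end{theorem}

Indeed, on the middle event we have $\theta\in\mathcal A_\tau\subseteq\mathcal B_\tau$ almost surely, and the second inequality is the union bound.

The main result of \cite{Chen} is that six explicit rules, called A--F, terminate and have the prescribed confidence level. These guarantees are
stated there rule by rule, and we collect them as Theorem \ref{main}. The difficulty is that each rule evaluates a divergence at only \emph{one}
endpoint of the reported interval, yet must exclude every mean beyond \emph{either} endpoint. The original derivation quotes a maximal inequality
from \cite{Chenmax} and runs through forty lemmas. Five of these establish monotonicity. Five more compare the two endpoints by separate
computations, two of which use power series. We know of no other proof. General time-uniform bounds \cite{Howard,Shin} supply the probabilistic
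step but leave these comparisons to be made, and the large deviation rules in the sequel \cite{Sequel} test both endpoints.

Our contribution is Lemma \ref{compare}, which replaces those ten lemmas by factoring the difference of two values of a quadratic polynomial. It
compares the tested endpoint directly with the true mean, so no confidence limits have to be constructed. Beyond calculus, the proof of Theorem
\ref{main} uses only Jensen's inequality, the strong law of large numbers, and Ville's inequality \cite{Ville}: a nonnegative supermartingale with
$\Lambda_0=1$ satisfies $\Pr\{\Lambda_n\ge a\text{ for some }n\}\le1/a$ for all $a>0$.

The other ingredients are known, and we prove them where they are used. The integral form of the divergence goes back at least to Wedderburn
\cite{Wedderburn}. Harremo\"es \cite[Lemmas 1 and 2]{Harremoes} uses it to turn monotonicity of a variance function into an inequality between
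divergences, and this is the closest precedent we know for Lemma \ref{compare}. Treating families with quadratic variance together follows Morris
\cite{Morris}. Lemma \ref{maximal} is a form of Chen's maximal inequality \cite[Theorem 6 and Corollary 5]{Chenmax}. We prove it by the usual
likelihood ratio argument (compare \cite{Howard,Shin}), with Hoeffding's convexity step \cite{Hoeffding} in the bounded case. As in \cite{Chen},
Rule B is reduced to Rule A by an inequality of Massart \cite{Massart}. We obtain that inequality by applying Jensen's inequality to an integral
remainder, a device found, for example, in \cite{Pollard}.

Section 2 states the six rules and the main theorem. Section 3 treats the three remaining theorems of \cite{Chen}, which concern the sample
variance and yield to the same integral formula. Section 4 concludes, and the appendices contain the proofs.

We write $a\vee b=\max\{a,b\}$, $a^+=a\vee0$ and $\mathbb N=\{1,2,\ldots\}$. Probability and expectation are denoted by $\Pr$ and $\mathbb E$, and
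$0\ln0=0$.

\section{The Analytic Stopping Rules}\label{rules}

Let $X_1,X_2,\ldots$ be independent copies of a random variable $X$ with mean $\mu$, and put $\Xb_n=\frac1n\sum_{i=1}^nX_i$. The rules of
\cite{Chen} involve the functions
\begin{align*}
\MB(z,\theta)&=z\ln\frac{\theta}{z}+(1-z)\ln\frac{1-\theta}{1-z}, && 0\le z\le1,\quad 0<\theta<1,\\
\MG(z,\theta)&=z\ln\frac{z}{\theta}+(1-z)\ln\frac{z-1}{\theta-1}, && z\ge1,\quad \theta>1,\\
\MP(z,\theta)&=z-\theta+z\ln\frac{\theta}{z}, && z\ge0,\quad \theta>0,
\end{align*}
which are defined by continuity at the boundary values of $z$.

Fix $\delta\in(0,1)$. A \emph{finite schedule} consists of positive integers $m_1<\cdots<m_s$ and the numbers $\delta_\ell=\delta/s$. An
\emph{infinite schedule} consists of positive integers $m_1<m_2<\cdots$ and positive numbers $\delta_\ell$ with $\sum_\ell\delta_\ell=\delta$ and
$(\ln\delta_\ell)/m_\ell\to0$. In either case, let $\mathscr N\subseteq\mathbb N$ contain every $m_\ell$, and write
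\[
c_\ell=\frac1{m_\ell}\ln\frac2{\delta_\ell},\qquad r=r(n,\ell)=\frac{n}{n\vee m_\ell}.
\]
Each rule below is a condition on the pair $(n,\ell)$. Its sample size $\mathbf n$ is the first $n\in\mathscr N$ at which the condition holds for
some $\ell$, and its estimate is $\Xb_{\mathbf n}$.

\subsection{Means of Bounded Random Variables}

Suppose that $0\le X\le1$ and $0<\mu<1$. For absolute error $\eps\in(0,\frac12)$, take a finite schedule with
$m_s\ge\frac{\ln(2s/\delta)}{2\eps^2}$, and put $Y_n=\min\{\Xb_n,1-\Xb_n\}$.

\medskip\noindent{\bf Stopping Rule A}: $\quad\MB(Y_n+\eps-r\eps,\;Y_n+\eps)\le-c_\ell$.

\medskip\noindent{\bf Stopping Rule B}:
$\quad\left(\left|\Xb_n-\frac12\right|-\eps+\frac{r\eps}3\right)^2\ge\frac14-\frac{r^2\eps^2}{2c_\ell}$.

\medskip\noindent For relative error $\eps\in(0,1)$, take an infinite schedule.

\medskip\noindent{\bf Stopping Rule C}:
$\quad\Xb_n>0$ and $\MB\left(\frac{1+r\eps}{1+\eps}\Xb_n,\;\frac{\Xb_n}{1+\eps}\right)\le-c_\ell$.

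\subsection{Geometric Means}

Suppose that $X$ is geometrically distributed on $\mathbb N$ with mean $\mu>1$. For $\eps\in(0,1)$, take a finite schedule with
$m_s\ge\frac{(1+\eps)\ln(2s/\delta)}{(1+\eps)\ln(1+\eps)-\eps}$.

\medskip\noindent{\bf Stopping Rule D}: $\quad\MG\left((1+\eps-r\eps)\Xb_n,\;(1+\eps)\Xb_n\right)\le-c_\ell$.

\subsection{Poisson Parameters}

Suppose that $X$ is Poisson with mean $\mu>0$. For $\eps>0$, take an infinite schedule.

\medskip\noindent{\bf Stopping Rule E}: $\quad\MP\left(\Xb_n+\eps-r\eps,\;\Xb_n+\eps\right)\le-c_\ell$.

\medskip\noindent{\bf Stopping Rule F}:
$\quad\Xb_n>0$ and $\MP\left(\frac{1+r\eps}{1+\eps}\Xb_n,\;\frac{\Xb_n}{1+\eps}\right)\le-c_\ell$.

\subsection{Termination and Coverage}

\begin{theorem}[{\cite[Section 2]{Chen}}]\label{main}
Rules A, B and D satisfy $\mathbf n\le m_s$, and Rules C, E and F satisfy $\mathbf n<\infty$ almost surely. Moreover,
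\begin{align*}
\Pr\{|\Xb_{\mathbf n}-\mu|<\eps\}&\ge1-\delta&&\text{for Rules A, B and E},\\
\Pr\{|\Xb_{\mathbf n}-\mu|<\eps\mu\}&\ge1-\delta&&\text{for Rules C and F},\\
\Pr\{(1-\eps)\Xb_{\mathbf n}<\mu<(1+\eps)\Xb_{\mathbf n}\}&\ge1-\delta&&\text{for Rule D}.
\end{align*}
\end{theorem}

The complete proof is Appendix \ref{appmain}.

\section{Means and Variances of Bounded Variables}

This section is not needed for Theorem \ref{main}. Let $0\le X\le1$ have mean $\mu\in(0,1)$ and variance $\sigma^2>0$. Fix $n$, and put
\[
\Xb=\Xb_n,\qquad \overline V=\frac1n\sum_{i=1}^n(X_i-\Xb)^2,\qquad W_\nu=\overline V+(\Xb-\nu)^2=\frac1n\sum_{i=1}^n(X_i-\nu)^2.
\]
Let $\phi=-\MB$, and let $\phi_+(w,\vartheta)$ equal $\phi(w,\vartheta)$ if $\vartheta>w$ and $0$ otherwise. For $\nu,\vartheta\in(0,1)$, set
\[
\varphi(z,\nu,\vartheta)=\Big(1-\frac{z\nu}{\nu^2+\vartheta}\Big)\ln\frac{\vartheta+\nu(\nu-z)}{\vartheta}+\frac{z\nu}{\nu^2+\vartheta}\ln\frac z\nu
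\qquad(0\le z\le\nu)
\]
and $\psi(z,\nu,\vartheta)=\varphi(1-z,1-\nu,\vartheta)$ for $\nu\le z\le1$. Like \cite{Chen}, we use Hoeffding's inequality
\cite[Theorem 3]{Hoeffding} in the form
\begin{equation}\label{hoeffding}
\Pr\{\Xb\le z\}\le\exp\big(-n\varphi(z,\mu,\sigma^2)\big),\qquad0<z<\mu.
\end{equation}

\begin{theorem}[{\cite[Theorem 2]{Chen}}]\label{monotone}
For $0<z<\nu$, we have $\partial\varphi/\partial\nu\ge0$ and $\partial\varphi/\partial\vartheta\le0$. For $\nu<z<1$, we have
$\partial\psi/\partial\nu\le0$ and $\partial\psi/\partial\vartheta\le0$.
\end{theorem}

Appendix \ref{appmono} proves this without computing a derivative.

\subsection{An Interval for the Mean}

\begin{theorem}[{\cite[Theorem 3]{Chen}}]\label{interval}
Let $c=\frac1n\ln\frac3\delta$. With the conventions $\sup\emptyset=0$ and $\inf\emptyset=1$, put
\begin{align*}
L&=\sup\big\{\nu\in(0,\Xb):\ \psi(\Xb,\nu,\vartheta)\vee\phi_+(W_\nu,\vartheta)>c\text{ for all }\vartheta\in(0,\nu(1-\nu)]\big\},\\
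U&=\inf\big\{\nu\in(\Xb,1):\ \varphi(\Xb,\nu,\vartheta)\vee\phi_+(W_\nu,\vartheta)>c\text{ for all }\vartheta\in(0,\nu(1-\nu)]\big\}.
\end{align*}
Then $\Pr\{L\le\mu\le U\}\ge1-\delta$.
\end{theorem}

The proof is in Appendix \ref{appvar}. It includes a step that is not carried out in \cite{Chen}: one must keep out of these two sets not only
$\mu$, but also every $\nu$ between $\Xb$ and $\mu$.

\subsection{A Region for the Mean and Variance}

\begin{theorem}[{\cite[Theorem 4]{Chen}}]\label{region}
Let $c=\frac1n\ln\frac4\delta$. Let $\mathscr D$ consist of the pairs $(\nu,\vartheta)$ with $0<\nu<1$, $0<\vartheta\le\nu(1-\nu)$ and
$\phi(W_\nu,\vartheta)<c$ such that $\varphi(\Xb,\nu,\vartheta)<c$ if $\nu\ge\Xb$, and $\psi(\Xb,\nu,\vartheta)<c$ if $\nu<\Xb$. Then
$\Pr\{(\mu,\sigma^2)\in\mathscr D\}\ge1-\delta$.
\end{theorem}

This is also proved in Appendix \ref{appvar}.

\section{Conclusion}

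We have derived the guarantees of Rules A--F from one maximal inequality and one algebraic comparison. The comparison explains why a single
endpoint suffices. For an interval centered at the estimate, the endpoint to test lies in the direction in which the variance increases. For error
relative to a bounded or Poisson mean, it is the lower endpoint. The integral formula behind the comparison also gives short proofs of the results
involving the sample variance.

\appendix

\section{Proof of Theorem \ref{main}}\label{appmain}

We treat the three models together, with the following notation.
\[
\begin{array}{l|ccc}
 & \text{bounded} & \text{geometric} & \text{Poisson}\\ \hline
\text{set of means }\Theta & (0,1) & (1,\infty) & (0,\infty)\\
\text{variance function }v(u) & u(1-u) & u(u-1) & u\\
\text{divergence }I & -\MB & -\MG & -\MP
\end{array}
\]
Sample means lie in the closure $\overline\Theta\subset\mathbb R$. The polynomial $v$ is positive on $\Theta$ and nonnegative on
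$\overline\Theta$. In each model, $\partial I(z,\theta)/\partial\theta=(\theta-z)/v(\theta)$, and $I(z,\theta)\to0$ as $\theta\to z$. Hence
\begin{equation}\label{integral}
I(z,\theta)=\int_z^\theta\frac{u-z}{v(u)}\,du,\qquad z\in\overline\Theta,\ \theta\in\Theta.
\end{equation}
For $0<r\le1$, put
\[
J_r(y,\theta)=I\big(\theta+r(y-\theta),\,\theta\big).
\]

\subsection{Preliminary Results}

\begin{lemma}\label{maximal}
Let $m\in\mathbb N$, $c>0$ and $Z_n=\mu+\frac n{n\vee m}(\Xb_n-\mu)$. Then
\[
\Pr\{Z_n>\mu\text{ and }I(Z_n,\mu)\ge c\text{ for some }n\}\le e^{-mc},
\]
and the same bound holds with $Z_n<\mu$ in place of $Z_n>\mu$.
\end{lemma}

\begin{proof}
Fix $z\in\Theta$ and let $R(x)=\exp\int_\mu^z\frac{x-u}{v(u)}\,du$. In the geometric and Poisson models, the mass function $p_u$ with mean $u$
satisfies $\partial_u\ln p_u(x)=(x-u)/v(u)$. Thus $R=p_z/p_\mu$ and $\mathbb E[R(X)]=1$. In the bounded model, convexity of $R$ gives
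$\mathbb E[R(X)]\le(1-\mu)R(0)+\mu R(1)=(1-z)+z=1$. So
\[
\Lambda_n=\prod_{i=1}^nR(X_i)=\exp\int_\mu^z\frac{n(\Xb_n-u)}{v(u)}\,du
\]
is a nonnegative supermartingale with $\Lambda_0=1$. If $\mu\le u\le z\le Z_n$, then
\begin{equation}\label{line}
n(\Xb_n-u)=(n\vee m)(Z_n-\mu)-n(u-\mu)\ge(n\vee m)(Z_n-u)\ge m(z-u).
\end{equation}
Therefore $\mu<z\le Z_n$ implies $\Lambda_n\ge e^{mI(z,\mu)}$, by (\ref{integral}).

Let $z_0$ be the least point of $\overline\Theta$ above $\mu$ with $I(z_0,\mu)\ge c$. If there is no such point, the event in question is empty.
Otherwise the event implies $Z_n\ge z_0$ for some $n$. By Ville's inequality, its probability is at most $e^{-mI(z,\mu)}$ for every
$z\in(\mu,z_0)$, and we let $z\uparrow z_0$. The proof for $Z_n<\mu$ is the same, because the inequalities in (\ref{line}) and the orientation of
the integral are both reversed.
\end{proof}

\begin{lemma}\label{compare}
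Let $y\in\overline\Theta$, $\theta,\mu\in\Theta\setminus\{y\}$, $0<r\le1$ and $\eps>0$. Then $J_r(y,\mu)\ge J_r(y,\theta)$ in each of the
following cases:
\begin{enumerate}
\item[(i)] $|\mu-y|\ge|\theta-y|$ and $(\theta-y)\,v'(y)\ge0$;
\item[(ii)] $y>0$, $\theta=y/(1+\eps)$, $|\mu-y|\ge\eps\mu$ and $y\,v'(y)\le2v(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\alpha=1/(\theta-y)$ and $\beta=1/(\mu-y)$. Substituting $u=y+t/\alpha$ in (\ref{integral}) gives
\[
J_r(y,\theta)=\int_{1-r}^1\frac{t-1+r}{q_t(\alpha)}\,dt,\qquad
q_t(x)=x^2\,v\Big(y+\frac tx\Big)=v(y)x^2+t\,v'(y)x+\tfrac12t^2v'',
\]
where $v''$ is a constant. The same formula with $\beta$ gives $J_r(y,\mu)$. Both denominators are positive for $0<t\le1$, so it suffices to show
that
\[
q_t(\alpha)-q_t(\beta)=(\alpha-\beta)\big[v(y)(\alpha+\beta)+t\,v'(y)\big]\ge0.
\]

In case (i), $|\beta|\le|\alpha|$. Hence each of $\alpha-\beta$, $\alpha+\beta$ and $v'(y)$ is zero or has the sign of $\alpha$, and the product
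is nonnegative.

In case (ii), $1+y\alpha=-1/\eps$, while $|1+y\beta|=\mu/|\mu-y|\le1/\eps$. Subtracting and adding, we get $\alpha-\beta\le0$ and
$\alpha+\beta\le-2/y$. The bracket is then at most $2(t-1)v(y)/y\le0$, and the product is again nonnegative.
\end{proof}

\subsection{Coverage}

Write $y=\Xb_n$. Each rule other than B has the form
\begin{equation}\label{form}
J_r\big(y,\theta(y)\big)\ge c_\ell,
\end{equation}
with $\theta(y)\in\Theta\setminus\{y\}$ as in the table. For Rule A with $y>\frac12$, this uses $\MB(z,\theta)=\MB(1-z,1-\theta)$.
\[
\begin{array}{l|l|l|l}
\text{Rule} & \theta(y) & y\text{ is inaccurate if} & \text{Case of Lemma \ref{compare}}\\ \hline
\text{A},\ y\le1/2 & y+\eps & |\mu-y|\ge\eps & \text{(i), as }v'(y)=1-2y\ge0\\
\text{A},\ y>1/2 & y-\eps & |\mu-y|\ge\eps & \text{(i), as }v'(y)=1-2y<0\\
\text{D} & (1+\eps)y & |\mu-y|\ge\eps y & \text{(i), as }v'(y)=2y-1>0\\
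\text{E} & y+\eps & |\mu-y|\ge\eps & \text{(i), as }v'(y)=1\\
\text{C and F},\ y>0 & y/(1+\eps) & |\mu-y|\ge\eps\mu & \text{(ii), as }2v(y)-yv'(y)=y
\end{array}
\]

The condition of Rule B implies that of Rule A. To see this, take $\theta=\theta(y)$ from Rule A, and put $z=\theta+r(y-\theta)$ and
$w=(z+2\theta)/3$. The left side of Rule B equals $(w-\frac12)^2=\frac14-v(w)$, so the rule says that $r^2\eps^2/(2v(w))\ge c_\ell$. On the
segment between $z$ and $\theta$, the function $2|u-z|/(\theta-z)^2$ is a probability density with mean $w$. Since
$1/v(u)=1/u+1/(1-u)$ is convex, (\ref{integral}) and Jensen's inequality give
\[
J_r(y,\theta)=I(z,\theta)\ge\frac{(\theta-z)^2}{2v(w)}=\frac{r^2\eps^2}{2v(w)}\ge c_\ell.
\]

Now suppose that one of the six rules stops at a pair $(n,\ell)$ with an inaccurate estimate. By (\ref{form}) and Lemma \ref{compare},
$J_r(\Xb_n,\mu)\ge c_\ell$. The left side is the quantity $I(Z_n,\mu)$ of Lemma \ref{maximal} with $m=m_\ell$. Hence
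\[
\Pr\{\mathbf n<\infty\text{ and }\Xb_{\mathbf n}\text{ is inaccurate}\}\le\sum_\ell2e^{-m_\ell c_\ell}=\sum_\ell\delta_\ell=\delta.
\]

\subsection{Termination}

It is enough to look at $n=m_\ell$, where $r=1$.

For Rules A and B, the assumption on $m_s$ reads $c_s\le2\eps^2$. At $\ell=s$ the right side of Rule B is therefore nonpositive. So its condition
holds, and with it that of Rule A.

For Rule D, the bound $v(u)\le u^2$ and the assumption on $m_s$ give, for every $y\ge1$,
\[
I\big(y,(1+\eps)y\big)\ge\int_y^{(1+\eps)y}\frac{u-y}{u^2}\,du=\ln(1+\eps)-\frac\eps{1+\eps}\ge c_s.
\]

For Rules C, E and F, the strong law gives $\Xb_{m_\ell}\to\mu>0$ almost surely. By continuity,
$I(\Xb_{m_\ell},\theta(\Xb_{m_\ell}))\to I(\mu,\theta(\mu))>0$, whereas $c_\ell\to0$. So the condition holds for all large $\ell$. Theorem
\ref{main} is proved. \qed

\section{Proof of Theorem \ref{monotone}}\label{appmono}

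Let $0\le z<\nu$ and $p=\nu^2/(\nu^2+\vartheta)$. The definition of $\varphi$ says that $\varphi(z,\nu,\vartheta)=\phi(pz/\nu,p)$. Apply
(\ref{integral}) with $v(u)=u(1-u)$ and substitute $u=p(1-t/a)$ to get
\begin{equation}\label{ab}
\varphi(z,\nu,\vartheta)=\int_0^1\frac{(1-t)\,dt}{(1-t/a)(b+ta)},\qquad\text{where}\quad a=1+\frac z{\nu-z},\quad b=\frac\vartheta{(\nu-z)^2}.
\end{equation}
The integral is non-increasing in $a\ge1$ and in $b>0$. Both $a$ and $b$ are non-increasing in $\nu$ and non-decreasing in $\vartheta$. This
gives the claims for $\varphi$. Those for $\psi$ follow by the reflection $(z,\nu)\mapsto(1-z,1-\nu)$. \qed

\section{Proofs of Theorems \ref{interval} and \ref{region}}\label{appvar}

For $c>0$, each of the following events has probability at most $e^{-nc}$:
\begin{align*}
E_1&=\{\Xb<\mu,\ \varphi(\Xb,\mu,\sigma^2)\ge c\}, & E_2&=\{\Xb>\mu,\ \psi(\Xb,\mu,\sigma^2)\ge c\},\\
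E_3&=\{W_\mu<\sigma^2,\ \phi(W_\mu,\sigma^2)\ge c\}, & E_4&=\{W_\mu>\sigma^2,\ \phi(W_\mu,\sigma^2)\ge c\}.
\end{align*}
If $E_1$ is nonempty, take the largest $z_0\in[0,\mu)$ with $\varphi(z_0,\mu,\sigma^2)\ge c$, and let $z\downarrow z_0$ in (\ref{hoeffding}). For
$E_2$, replace $X$ by $1-X$. For $E_3$ and $E_4$, apply Lemma \ref{maximal} with $m=n$ to the variables $(X_i-\mu)^2$, which lie in $[0,1]$ and
have mean $\sigma^2$.

Take $c$ as in Theorem \ref{region}. Since $\sigma^2\le\mu(1-\mu)$, the pair $(\mu,\sigma^2)$ belongs to $\mathscr D$ unless one of the four
events occurs. As $4e^{-nc}=\delta$, that theorem follows.

Now take $c$ as in Theorem \ref{interval}, so that $3e^{-nc}=\delta$, and suppose that none of $E_1,E_2,E_3$ occurs. We show that $U\ge\mu$. The
inequality $L\le\mu$ then follows on replacing $X$ by $1-X$. Since $U\ge\Xb$, we may assume that $\Xb<\mu$. Given $\nu\in(\Xb,\mu)$, write
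$\nu=\Xb+k(\mu-\Xb)$ with $0<k<1$, and choose $\vartheta=k^2\sigma^2$. Then $0<\vartheta\le k\mu(1-\mu)\le\nu(1-\nu)$.

In (\ref{ab}) with $z=\Xb$, passing from $(\mu,\sigma^2)$ to $(\nu,\vartheta)$ leaves $b$ unchanged and does not decrease $a$. Hence
$\varphi(\Xb,\nu,\vartheta)\le\varphi(\Xb,\mu,\sigma^2)<c$. Also $W_\nu=\overline V+k^2(\mu-\Xb)^2\ge k^2W_\mu$, so rescaling the variable in
(\ref{integral}) by $k^2$ gives
\[
\phi_+(W_\nu,\vartheta)=\int_0^{\sigma^2}\frac{(k^2u-W_\nu)^+}{u(1-k^2u)}\,du\le\int_0^{\sigma^2}\frac{(u-W_\mu)^+}{u(1-u)}\,du
=\phi_+(W_\mu,\sigma^2)<c.
\]
Thus no $\nu\in(\Xb,\mu)$ belongs to the set defining $U$, and $U\ge\mu$. \qed

\end{document}
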